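# A Short Proof of the Optimal Length of Adaptive Robust Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Gao showed that, under Huber contamination of unknown proportion $\epsilon$, the optimal confidence interval for a Gaussian mean has length of order $1/\sqrt{\log n}+1/\sqrt{\log(1/\epsilon)}$. We give a short elementary proof. The upper bound is a pigeonhole argument: $K$ Gaussian quantiles at geometrically spaced levels lie in a window of width $O(\sqrt K)$, so two consecutive ones are $O(1/\sqrt K)$ apart. The whole lower bound comes from one mixture of two Gaussians. The only result quoted in the proof is Hoeffding's inequality. The constants are explicit, and the two bounds also match in their dependence on the confidence level.

## 1 Introduction

For $n$ independent draws from $N(\theta,1)$, the textbook interval $\bar X\pm1.96/\sqrt n$ covers $\theta$ with probability $95\%$. This guarantee fails in the model of Huber (1964),

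$$X_1,\dots,X_n\overset{iid}{\sim}P_{\epsilon,\theta,Q}=(1-\epsilon)N(\theta,1)+\epsilon Q,\tag{1}$$

where $Q$ is arbitrary. If $\epsilon$ is given, an interval around the sample median restores coverage with the optimal length, of order $n^{-1/2}+\epsilon$ (Chen et al., 2018). If one knows only that $\epsilon\le0.05$, Luo and Gao (2026) proved that the optimal length has order

$$\frac1{\sqrt{\log n}}+\frac1{\sqrt{\log(1/\epsilon)}},\tag{2}$$

and that one interval attains this order for all such $\epsilon$.

Their upper bound controls a continuum of empirical quantiles by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Coverage then comes from a Gaussian likelihood ratio calculation, and length from a lower bound on the Gaussian tail. Their lower bound passes through a family of robust tests and uses a separate construction for each term of (2).

We prove both bounds with fewer ingredients. Our interval uses $O(\log n)$ order statistics, placed so that each falls between two consecutive points of a fixed grid of Gaussian quantiles. Coverage follows by counting. The length is at most twice the smallest usable gap of the grid, and the gaps telescope. This removes the DKW inequality, the likelihood ratio calculation and the lower tail bound. For the lower bound, we write down one mixture that is a contaminated version of two different Gaussians. No truncation or divergence calculation is needed.

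### 1.1 Related Work

*Adaptive Robust Confidence Intervals.* The problem and the rate (2) are due to Luo and Gao (2026), whose results we number as in the arXiv version. We keep two of their ideas: intersecting one-sided quantile bounds over many levels, and contaminating with a distant Gaussian, which they do for the second term of (2). Diakonikolas et al. (2026) treat the multivariate problem and find the sharp dependence on the confidence level. Their upper bound extends the Luo–Gao interval to projections. Their lower bound uses a truncated density and a $\chi^2$ calculation, and quotes Luo and Gao for the term in $\epsilon$. Our proof also recovers their rate in dimension one. Other models are studied by Cho et al. (2025), Wang et al. (2026) and Ma et al. (2026).

*Order Statistics.* Confidence limits from order statistics are classical (Scheffé and Tukey, 1945). Shifted sample quantiles are used by Carpentier et al. (2021) for one-sided contamination and by Ma et al. (2026) for missing data. Gaps between dyadic quantiles appear in the work of Wang and Gao (2026) on adaptive location estimation. We have not seen (2) derived by telescoping such gaps.

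*Two-Point Arguments.* An honest interval must cover any two parameters that could have produced the data. This is the standard route to lower bounds for adaptive intervals (Low, 1997), and we follow it.

### 1.2 Paper Organization

Section 2 defines the optimal length. Section 3 states the two bounds and derives the upper bound from a counting lemma. Appendix A proves that lemma and the lower bound, which completes the main proof. Section 4 and Appendix B contain complements on which the main proof does not depend.

### 1.3 Notation

We write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $1/0=\infty$. The ordered sample is $X_{(1)}\le\dots\le X_{(n)}$. An interval with reversed endpoints is empty and has length zero. Inequalities between measures are understood setwise. For an event $A$ concerning the sample, $P(A)$ abbreviates $P^{\otimes n}(A)$.

Let $\phi$ be the standard Gaussian density and $\bar\Phi(t)=\int_t^\infty\phi$. Integrating $\phi(t+u)\le e^{-t^2/2}\phi(u)$ over $u\ge0$ gives

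$$\bar\Phi(t)\le\tfrac12e^{-t^2/2},\qquad t\ge0.\tag{3}$$

## 2 Problem Setting

Let $\mathcal I_\alpha([0,\epsilon_{\max}])$ be the class of intervals $\widehat{\rm CI}$, computed from the sample, such that $P_{\epsilon,\theta,Q}(\theta\in\widehat{\rm CI})\ge1-\alpha$ for all $\epsilon\le\epsilon_{\max}$, $\theta$ and $Q$. Following Luo and Gao, the optimal length at contamination proportion $\epsilon$ is

$$r_\alpha(\epsilon,[0,\epsilon_{\max}])=\inf\Big\{r\ge0:\ \inf_{\widehat{\rm CI}\in\mathcal I_\alpha([0,\epsilon_{\max}])}\ \sup_{\theta,Q}P_{\epsilon,\theta,Q}\big(|\widehat{\rm CI}|\ge r\big)\le\alpha\Big\}.$$

Since $Q$ is unrestricted, a distribution $P$ satisfies

$$P=P_{\epsilon,\theta,Q}\ \text{ for some }Q\quad\Longleftrightarrow\quad P\ge(1-\epsilon)N(\theta,1).\tag{4}$$

## 3 Optimal Length in the Gaussian Location Model

We take $\epsilon_{\max}=0.05$. Both bounds are stated in terms of

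$$L=\log\frac8\alpha,\qquad m=20\vee\Big(\frac nL\wedge\frac1\epsilon\Big).\tag{5}$$

### 3.1 A Lower Bound from One Mixture

**Theorem 1.** *For all $n\ge1$, $\alpha\in(0,1/4)$ and $\epsilon\in[0,0.05]$,*

$$r_\alpha(\epsilon,[0,0.05])\ge\frac1{50\sqrt{\log m}}.$$

If $n\ge20$, then $m\le n\wedge\epsilon^{-1}$, so the bound is at least $1/100$ times (2). This gives Theorem 1 of Luo and Gao, with a constant free of $\alpha$.

The proof, in Appendix A.1, mixes $N(0,1)$ with a proportion $e^{-t^2/2}$ of $N(t,1)$. The result is also a $5\%$ contamination of $N(r,1)$, with $r$ of order $1/t$. When the proportion is a small multiple of $1/m$, the added component is either permitted at level $\epsilon$ or too rare to be reliably observed.

### 3.2 An Interval from Geometrically Spaced Order Statistics

Define $0=z_0<z_1<\cdots$, the ranks $k_j$, and the number of levels $J$ by

$$\bar\Phi(z_j)=\tfrac12\,4^{-j},\qquad k_j=\lceil n4^{-j}\rceil,\qquad J=\lfloor\log_{128}(n/L)\rfloor.\tag{6}$$

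Our interval, which does not involve $\epsilon$, is

$$\widehat{\rm CI}=\bigcap_{j=1}^J\big[X_{(k_j)}+z_{j-1},\ X_{(n+1-k_j)}-z_{j-1}\big].\tag{7}$$

**Theorem 2.** *Let $\alpha\in(0,1)$ and $n\ge128L$. For all $\epsilon\in[0,0.05]$, $\theta$ and $Q$, the interval (7) satisfies*

$$P_{\epsilon,\theta,Q}\Big(\theta\in\widehat{\rm CI}\ \text{ and }\ |\widehat{\rm CI}|\le\frac{11}{\sqrt{\log m}}\Big)\ge1-\alpha.$$

Since $\log n\le(1+\log L)\log(n/L)$, the length is at most $11\sqrt{1+\log L}$ times (2). These are the coverage and length guarantees of Theorem 2 of Luo and Gao, with (7) in place of their formula. We return to that formula in Section 4.3.

Their sample size condition is $n\ge C\log(1/\alpha)$. With $C=512$, it implies ours unless $\alpha>1/2$ and $n<355$. In that remaining case, $[X_1-1,X_1+1]$ has both guarantees: its coverage is at least $0.95\times0.68>1/2$, and its length is $2\le11/\sqrt{\log n}$.

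### 3.3 Telescoping the Quantile Gaps

The level $4^{-j}$ is half of $\bar\Phi(z_{j-1})$ and twice $\bar\Phi(z_j)$. The $k_j$-th largest observation should therefore lie between $\theta+z_{j-1}$ and $\theta+z_j$. The clean observations alone enforce the first bound. The second holds when the outliers are few.

**Lemma 1.** *In the setting of Theorem 2, the following holds with probability at least $1-\alpha$. For every $1\le j\le J$,*

$$X_{(k_j)}\le\theta-z_{j-1},\qquad X_{(n+1-k_j)}\ge\theta+z_{j-1},\tag{8}$$

*and for every such $j$ with $\epsilon\le4^{-j-1}$,*

$$X_{(k_j)}>\theta-z_j,\qquad X_{(n+1-k_j)}<\theta+z_j.\tag{9}$$

*Proof of Theorem 2.* Work on the event of Lemma 1. The inequalities (8) say exactly that $\theta\in\widehat{\rm CI}$.

Let $K=1\vee\lfloor\log_{128}m\rfloor$, so that $K\ge\frac12\log_{128}m\ge(\log m)/10$. Here $m=(n/L)\wedge\epsilon^{-1}$, so $K\le J$. Also $\epsilon\le4^{-K-1}$, because $\epsilon\le1/16$ when $K=1$ and $\epsilon\le128^{-K}$ otherwise.

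By (9), for each $j\le K$ the $j$-th interval in (7) has length at most $2(z_j-z_{j-1})$. By (3), $z_K^2\le2K\log4\le3K$. The smallest gap is at most the average gap, and hence

$$|\widehat{\rm CI}|\le2\min_{1\le j\le K}(z_j-z_{j-1})\le\frac{2z_K}K\le2\sqrt{\frac3K}\le\frac{11}{\sqrt{\log m}}.\qquad\square\tag{10}$$

## 4 Extensions and Complements

### 4.1 Other Location Families

Replace $N(0,1)$ by any known distribution that is symmetric about zero and has a continuous distribution function. Define $z_j$ through its tail, with $z_0=0$. The proof of Lemma 1 and the first two inequalities in (10) are unchanged.

In particular, Theorem 2 holds with the same constants for every such distribution whose tail obeys (3), even one without a density. For a density proportional to $e^{-|x|^\beta}$ with $\beta>1$, we have $z_K=O(K^{1/\beta})$. The length is then $O((\log m)^{-(\beta-1)/\beta})$, the optimal order found in Theorem 5 of Luo and Gao.

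### 4.2 Small Values of $\epsilon_{\max}$

Section 6.1 of Luo and Gao determines the dependence on $\epsilon_{\max}$ by a separate and considerably longer analysis. The same two ideas give that result in Appendix B.1, now with help from the DKW and Pinsker inequalities.

**Theorem 3.** *Let $\alpha\in(0,1/4)$, $0\le\epsilon\le\epsilon_{\max}\le0.05$ and $n\ge800\log(2/\alpha)$. Put $\rho=\epsilon\vee n^{-1/2}$. Up to constants depending only on $\alpha$,*

$$r_\alpha(\epsilon,[0,\epsilon_{\max}])\asymp\frac1{\sqrt n}+\frac{\epsilon_{\max}}{\sqrt{\log(e+\epsilon_{\max}/\rho)}}.$$

*One interval attains this order for all $\epsilon\le\epsilon_{\max}$.*

### 4.3 The Original Interval

Let $\delta=\sqrt{\log(2/\alpha)/(2n)}$ and $F_n^{-1}(q)=X_{(\lceil nq\rceil)}$. The interval of Luo and Gao is

$$\bigcap_{t\ge1.6:\ \bar\Phi(t)\ge\delta}\Big[F_n^{-1}\big(2\bar\Phi(t)\big)+t-\frac2t,\ F_n^{-1}\big(1-2\bar\Phi(t)\big)-t+\frac2t\Big].\tag{11}$$

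For completeness, we record the guarantee for this formula too. The proof in Appendix B.2 is a condensed version of theirs, and it uses the three ingredients that (7) avoids.

**Proposition 1** (Luo and Gao). *If $\delta\le0.002$ and $\epsilon\le0.05$, then with probability at least $1-\alpha$ the interval (11) contains $\theta$ and has length at most $8/\sqrt{\log(1/(\epsilon\vee\delta))}$.*

The hypothesis has the form $n\ge C\log(2/\alpha)$. The factor $2$ matters only for $\alpha$ near one, where the range of $t$ in (11) could otherwise be empty.

## Appendix A: Proofs in Section 3

### A.1 Proof of Theorem 1

Set $\eta=1/(10m)\le1/200$, $t=\sqrt{2\log(1/\eta)}$ and $r=1/(25t)$. Then $0<r\le t\le2\sqrt{\log m}$, so it suffices to show that the optimal length is at least $r$. Consider

$$P=(1-\eta)N(0,1)+\eta N(t,1).$$

We have $\eta\phi(x-t)=\phi(x)e^{t(x-t)}$, and $1+e^{ty}\ge e^{ry}$ for every real $y$. The density of $P$ is therefore at least

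$$(1-\eta)\phi(x)\big(1+e^{t(x-t)}\big)\ge(1-\eta)\phi(x)e^{r(x-t)}\ge(1-\eta)e^{-rt}\phi(x-r)\ge0.95\,\phi(x-r).$$

By (4), every $\widehat{\rm CI}\in\mathcal I_\alpha([0,0.05])$ satisfies $P(r\notin\widehat{\rm CI})\le\alpha$.

If $\eta\le\epsilon$, let $P_0=P$. Otherwise let $P_0=N(0,1)$. In the second case $m<1/\epsilon$, so $m\ge n/L$ by (5), and since $\alpha<1/4$,

$$(1-\eta)^n\ge e^{-2n\eta}\ge e^{-L/5}=(\alpha/8)^{1/5}\ge\sqrt\alpha.$$

In either case $P_0=P_{\epsilon,0,Q}$ for some $Q$, and $P^{\otimes n}\ge\sqrt\alpha\,P_0^{\otimes n}$. Under $P_0$, the interval thus misses $0$ with probability at most $\alpha$ and misses $r$ with probability at most $\sqrt\alpha$. Hence

$$P_0\big(|\widehat{\rm CI}|\ge r\big)\ge1-\alpha-\sqrt\alpha>\tfrac14>\alpha.\qquad\square$$

### A.2 Proof of Lemma 1

Hoeffding's inequality (Hoeffding, 1963) states that an average of $n$ independent indicators differs from its mean by $\tau$ or more with probability at most $2e^{-2n\tau^2}$. Apply it with $\tau=4^{-J-1}$ to the $2(J+1)$ frequencies

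$$\hat p_j^\pm=\tfrac1n\#\{i:\pm(X_i-\theta)\ge z_j\},\qquad0\le j\le J.$$

Since $n\ge128^JL$, we have $2n\tau^2\ge8^{J-1}L\ge JL$. So all the deviations are smaller than $\tau$, outside an event of probability at most $4(J+1)(\alpha/8)^J\le\alpha$.

By (1), the mean of $\hat p_j^\pm$ lies between $0.475\cdot4^{-j}$ and $0.5\cdot4^{-j}+\epsilon$. For $1\le j\le J$ we have $\tau\le4^{-j-1}$, and therefore

$$\begin{aligned}\hat p_{j-1}^\pm&>1.9\cdot4^{-j}-\tau>4^{-j},\\ \hat p_j^\pm&<0.5\cdot4^{-j}+\epsilon+\tau\le4^{-j}\qquad\text{if }\epsilon\le4^{-j-1}.\end{aligned}$$

The first line gives $n\hat p^\pm_{j-1}\ge k_j$, which is (8). The second gives $n\hat p_j^\pm<k_j$, which is (9). $\square$

## Appendix B: Proofs in Section 4

Let $\delta=\sqrt{\log(2/\alpha)/(2n)}$. The DKW inequality (Massart, 1990) states that, with probability at least $1-\alpha$, every half-line has empirical frequency within $\delta$ of its probability. Call this event $E$. We also use $\mathrm{TV}(P^{\otimes n},P_0^{\otimes n})\le\sqrt{n\,\mathrm{KL}(P\|P_0)/2}$ and $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Section 2.4).

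### B.1 Proof of Theorem 3

Write $\gamma=\epsilon_{\max}$.

**Upper bound.** Let $\widehat{\rm CI}$ be the set of $\mu$ such that

$$\tfrac1n\#\{i:\pm(X_i-\mu)\ge t\}\ge(1-\gamma)\bar\Phi(t)-\delta$$

for both signs and all $t\ge0$. Each condition is monotone in $\mu$, so this set is an interval. On $E$ it contains $\theta$.

Put $b=\epsilon+2\delta$ and $\lambda=\gamma+b\le0.15$. On $E$, if $\mu\in\widehat{\rm CI}$ and $r=|\mu-\theta|$, then

$$\bar\Phi(t+r)\ge(1-\gamma)\bar\Phi(t)-b\qquad\text{for all }t\ge0.$$

When $\bar\Phi(t)\ge b/(4\lambda)$, the right side is at least $(1-5\lambda)\bar\Phi(t)\ge e^{-10\lambda}\bar\Phi(t)$. We iterate this inequality, as in the group privacy argument of differential privacy (see Dwork and Roth, 2014).

Let $k=\lceil\log(2\lambda/b)/(10\lambda)\rceil\ge1$. For $j<k$ we have $\frac12e^{-10\lambda j}\ge b/(4\lambda)$, so induction from $\bar\Phi(0)=\frac12$ gives $\bar\Phi(kr)\ge\frac12e^{-10\lambda k}$. Comparing with (3),

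$$r^2\le\frac{20\lambda}k\le\frac{200\lambda^2}{\log(2+2\gamma/b)}.$$

The claimed order follows because $\lambda\le2\gamma+2\delta$ and $b\le\big(1+\sqrt{2\log(2/\alpha)}\big)\rho$.

**Lower bound.** Suppose that $P_0\ge(1-\epsilon)N(0,1)$, $P\ge(1-\gamma)N(r,1)$ and $\mathrm{KL}(P\|P_0)\le1/(8n)$. Under $P_0$, every valid interval contains both $0$ and $r$ with probability at least $1-2\alpha-\frac14>\alpha$. The optimal length is then at least $r$. Taking $P_0=N(0,1)$ and $P=N(r,1)$ with $r=1/(2\sqrt n)$ gives the first term.

For the second term, set

$$s=\sqrt{\log(e+\gamma/\rho)},\qquad r=\frac\gamma{4s},\qquad w=\frac rs\,e^{-3s^2/2},\qquad P=(1-w)N(0,1)+wN(s,1).$$

Since $r\le s$, convexity gives $e^{ry}\le1+(r/s)e^{sy}$ for all $y$. Since also $w\le\gamma/4$, the density of $P$ is at least

$$(1-w)\phi(x)\Big(1+\frac rs\,e^{s(x-2s)}\Big)\ge(1-w)e^{-2rs}\phi(x-r)\ge(1-\gamma)\phi(x-r).$$

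Moreover $we^{s^2/2}\le\gamma e^{-s^2}/4\le\rho/4$. If $\rho=\epsilon$, take $P_0=P$. Otherwise take $P_0=N(0,1)$, for which $\chi^2(P\|P_0)=w^2(e^{s^2}-1)\le1/(16n)$. $\square$

### B.2 Proof of Proposition 1

Take $\theta=0$ and work on $E$. Let $t$ be in the range of (11). For $x\ge t$ we have $\phi(x-2/t)\ge e^{2-2/t^2}\phi(x)\ge3.3\,\phi(x)$. Each of the two tails beyond $\pm(t-2/t)$ therefore has empirical frequency at least

$$0.95\cdot3.3\,\bar\Phi(t)-\delta>2\bar\Phi(t).$$

So every interval in (11) contains $0$.

Now choose $t$ with $\bar\Phi(t)=\epsilon+2\delta\le0.054<\bar\Phi(1.6)$. Each tail beyond $\pm t$ has empirical frequency at most $\bar\Phi(t)+\epsilon+\delta<2\bar\Phi(t)$, so (11) lies in $[-2/t,2/t]$. Finally,

$$\sqrt{\epsilon\vee\delta}\ge\epsilon+2\delta=\bar\Phi(t)\ge\phi(t+1)\ge e^{-2t^2},$$

which gives $4/t\le8/\sqrt{\log(1/(\epsilon\vee\delta))}$. $\square$
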